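\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\ep{\varepsilon}
\def\ii{\mathrm{i}}

\begin{document}
\title{Upper and Lower Error Rates for Randomized Pivots: The Arithmetic of the Re-sampling Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In this paper we bound, from above and from below, the coverage error of the two-sided intervals given by the four randomized pivots of Cs\"org\H{o} and Nasari, which use $n$ observations and $m$ re-sampled indices. The error is maximized over a bounded range of critical values and over all distributions of bounded kurtosis, with no smoothness condition. For $m\le n^2$, and $m/n$ bounded below in the case of the pivots for the population mean, the two bounds agree up to constants, one of which stands in an exponent. They are governed by the rational approximations to $m/n$. The recommended choice $m=n$ has error of order $n^{-1/2}$, rather than $1/n$. For $m=\lfloor\theta n\rfloor$ and critical values ranging down to zero, the order $1/n$ is attained if and only if $\theta$ is badly approximable. For a sub-sample of size $m\le n^{2/3}$ from a big data set, the error falls from $m^{-1/2}$ to $1/m$ as $m$ grows from $\sqrt n$ to a multiple of $\sqrt{n\log n}$. Examples show that the uniform rate $1/n$ does not extend to one-sided intervals, to fewer than four moments, or to coverage given the weights.
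\end{abstract}

\section{Introduction}

This paper is concerned with how much accuracy can be gained, in inference about a mean, by randomizing Student's statistic with multinomial weights. We treat small samples, for which about $n$ indices are re-sampled, as well as big ones, of which only a small part is read.

Let $X,X_1,X_2,\ldots$ be i.i.d.\ with distribution function $F$, mean $\mu$ and variance $0<\sigma^2<\infty$. Independently of the data, draw $m$ indices from $\{1,\ldots,n\}$ with replacement, and let $w_i$ count the draws of $i$. Put
\[
\lambda:=m/n,\qquad \nu:=\min(m,n),\qquad V^2:=\sum_{i=1}^n(w_i-\lambda)^2 .
\]
Write $\bar X_n$ and $S_n^2$ for the mean and variance of the data under the weights $1/n$, and $\bar X_{m,n}$ and $S_{m,n}^2$ for those under the weights $w_i/m$. The randomized pivots of Cs\"org\H{o} and Nasari \cite{CN} are
\begin{align}
T^{(1)}_{m,n}&:=\frac{\sum_i(w_i-\lambda)X_i}{S_nV},&
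G^{(1)}_{m,n}&:=\frac{\sum_i|w_i-\lambda|(X_i-\mu)}{S_nV},\\
T^{(2)}_{m,n}&:=\frac{\sum_i(w_i-\lambda)X_i}{S_{m,n}V},&
G^{(2)}_{m,n}&:=\frac{\sum_i|w_i-\lambda|(X_i-\mu)}{S_{m,n}V}.
\end{align}
A pivot is set to zero if its denominator vanishes. The $G$-pivots give confidence intervals for $\mu$. The $T$-pivots have numerator $m(\bar X_{m,n}-\bar X_n)$ and give intervals for $\bar X_n$.

Corollaries 2.2 and 2.3 of \cite{CN} bound the error of normal approximation by $\delta+O(\max\{m/n^2,1/m\})$, with a further term $n/m^2$ for $T^{(2)}_{m,n}$ and $G^{(2)}_{m,n}$. They are interpreted there as giving the rate $O(1/n)$ when $m=n$. However, the implied constants depend on the arbitrary $\delta>0$, so these inequalities give convergence but no rate. We show that the rate $1/n$ fails for $m=n$, and that for two-sided intervals it can be reached by changing $m$ alone. For example, $m=\lfloor n(1+\sqrt5)/2\rfloor$ achieves it uniformly over distributions of bounded kurtosis and over bounded critical values.

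For Student's statistic the rate is $n^{-1/2}$ under three moments (Bentkus and G\"otze \cite{BG}). The higher order results of Hall \cite{H} and of Hall and Jing \cite{HJ} need smoothness of $F$, and Nasari \cite{N} assumes Cram\'er's condition in his second order analysis of other randomized pivots. The idea that arithmetic can replace smoothness is not new. Klartag and Sodin \cite{KS} obtain the rate $1/n$, on the whole line and for every $F$ with four moments, for non-Studentized sums whose coefficients satisfy an arithmetic condition. Decrouez and Hall \cite{DH1,DH2} show that, for sums of means of lattice samples, the size of the lattice effect depends on the ratio of the sample sizes, and they use this to improve confidence intervals. Bobkov \cite{B} relates the rate for sums of variables with values $\pm1,\pm\alpha$ to the Diophantine type of $\alpha$. Here the statistics are Studentized, their coefficients are dependent random counts, and $F$ need be neither smooth nor lattice. Our upper and lower bounds are uniform in $m$ and $n$, and they exhibit an additional smoothing effect that comes from the randomness of $V$.

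The paper is organized as follows. Section 2 states the main bounds and three limitations of them. Sections 3, 4 and 5 apply them to the population mean, to big data sets and to distribution functions. Section 6 and the Appendix contain the proofs.

We write $P$ and $E$ for probability and expectation with respect to the data and the weights jointly, and $P_{X|w}$ and $E_{X|w}$ for their versions given the weights. The standard normal distribution function and density are $\Phi$ and $\phi$, and $\|x\|$ is the distance from $x$ to the nearest integer.

\section{The rates of convergence for $G^{(i)}_{m,n}$ and $T^{(i)}_{m,n}$, $i=1,2$}

Fix $K\ge1$, $t_0\ge1$ and $\lambda_0>0$. Let $R$ be any of the four pivots. We assume throughout that
\begin{equation}\label{range}
m\le n^2,\quad\text{and also}\quad m\ge\lambda_0n\ \text{ if $R$ is a $G$-pivot.}
\end{equation}
Let $\mathcal F_K$ consist of all $F$ with $E(X-\mu)^4\le K\sigma^4$. For $0\le z\le t_0-1$ define the two-sided coverage errors
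\[
\Delta_F(z):=\sup_{z\le t\le t_0}\big|P(|R|\le t)-(2\Phi(t)-1)\big|,\qquad
\Delta(z):=\sup_{F\in\mathcal F_K}\Delta_F(z).
\]
Thus $z=0$ takes in all confidence levels up to $2\Phi(t_0)-1$, and $z>0$ leaves out the low ones. The rate is described by
\begin{equation}\label{rate}
D_k(t):=n\|k\lambda\|^2+\lambda k^2t^2,\qquad
r_c(t):=\frac1\nu+\frac1{\sqrt m}\max_{k\ge1}\frac{e^{-cD_k(t)}}{k},
\end{equation}
where $k$ is an integer.

Let $a(w):=w-\lambda$ for a $T$-pivot and $a(w):=|w-\lambda|$ for a $G$-pivot. Let $\beta(w):=\lambda$ for the superscript $(1)$ and $\beta(w):=w$ for the superscript $(2)$. Put
\[
\alpha_i:=\frac{a(w_i)}{\sqrt m},\quad b_i:=\frac{\beta(w_i)}m,\quad
\kappa_1:=E\sum_i\alpha_ib_i,\quad \kappa_3:=E\sum_i\alpha_i^3,
\]
and $\gamma:=E(X-\mu)^3/\sigma^3$.

\begin{thm}\label{main}
There are positive constants $c,C,\nu_0$, depending only on $K$, $t_0$ and $\lambda_0$, such that the following hold under \eqref{range} when $\nu\ge\nu_0$.

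(A) For all $F\in\mathcal F_K$ and $|t|\le t_0$,
\[
\Big|P(R\le t)-\Phi(t)-\gamma\phi(t)\Big\{\frac{\kappa_1t^2}2+\frac{\kappa_3(1-t^2)}6\Big\}\Big|\le C\,r_c(t).
\]

(B) If $F$ is Bernoulli$(1/2)$, then $\Delta_F(z)\ge c\,r_C(z)$ for $0\le z\le t_0-1$.

(C) Consequently, for $0\le z\le t_0-1$,
\begin{equation}\label{both}
c\,r_C(z)\le\Delta(z)\le C\,r_c(z).
\end{equation}
\end{thm}

\begin{remark}
The quantity $D_k(t)$ can be understood as follows. For $0$--$1$ data the numerator of a $T$-pivot is an integer minus $\lambda\sum X_i$, and $\sum X_i$ fluctuates on the scale $\sqrt n$. The numerator therefore lies within about $\sqrt n\|k\lambda\|/k$ of a lattice of span $1/k$. It is compared with a multiple of $tV$, which fluctuates on the scale $t\sqrt\lambda$. The lattice remains visible when both blurs are at most of order $1/k$, that is, when $D_k(t)$ is bounded. By \eqref{both}, no distribution in $\mathcal F_K$ does worse than a fair coin, apart from the values of the constants.
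\end{remark}

The next theorem gives three directions in which the upper bound in \eqref{both} cannot be extended. Recall that $\theta$ is \emph{badly approximable} if $\inf_{k\ge1}k\|k\theta\|>0$.

\begin{thm}\label{limits}
(A) Under \eqref{range} and for $\nu$ large, at least one of the Bernoulli$(1/2)$ and Bernoulli$(1/3)$ distributions gives
\[
\sup_{|t|\le t_0}|P(R\le t)-\Phi(t)|\ge c\,m^{-1/2}.
\]

In (B) and (C), let $m=\lfloor\theta n\rfloor$ with $\theta>0$, and fix $z\in[0,t_0-1]$. The constants may depend on $\theta$, $z$ and $p$.

(B) Let $2<p<4$. For each large $n$ there is a symmetric $F$, depending on $n$, with $E|X|^p\le2\sigma^p$ and $\Delta_F(z)\ge c\,n^{1-p/2}(\log n)^{-p}$.

(C) If $\theta$ is badly approximable and $F$ is Bernoulli$(1/3)$, then, with probability tending to one,
\[
\sup_{z\le t\le t_0}\big|P_{X|w}(|T^{(1)}_{m,n}|\le t)-(2\Phi(t)-1)\big|\ge c\,n^{-3/4}.
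\]
\end{thm}

By (A), no sequence $m=o(n^2)$, which is the range considered in \cite{CN}, gives any of the four pivots a Kolmogorov distance $O(1/n)$ from $\Phi$ for all bounded data.

\begin{remark}
The lower bounds concern a range of critical values, and not each single value. We do not treat $t_0=\infty$, nor the $G$-pivots with $m=o(n)$, and we do not identify the best constant in the exponent of \eqref{rate}.
\end{remark}

\section{Choosing $m$ for the population mean $\mu$}

The following corollary holds for all four pivots, and in particular for the intervals $\{\mu:|G^{(i)}_{m,n}|\le t\}$. The constants in this section and the next may also depend on $\theta$ and $z$.

\begin{corollary}\label{small}
Let $m=\lfloor\theta n\rfloor$ with $\theta>0$, and let $n\to\infty$.

(A) If $\theta$ is rational, in particular if $m=n$, then $\Delta(z)\asymp n^{-1/2}$ for every $z$.

(B) $\Delta(0)\asymp1/n$ if and only if $\theta$ is badly approximable.

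(C) Let $z>0$, let $\theta$ be irrational, and put
\[
\chi:=\limsup_{k\to\infty}k^{-2}\log(1/\|k\theta\|).
\]
If $\chi=0$, then $\Delta(z)\asymp1/n$. If $\chi=\infty$, then $\Delta(z)\ge n^{-1/2-o(1)}$ along a subsequence.
\end{corollary}

The ratios in (B) form a null set, whereas $\chi=0$ for every irrational number that is not a Liouville number. The difference is caused by the term $\lambda k^2t^2$ in \eqref{rate}. We can also say how far $m$ has to be moved from $n$.

\begin{corollary}\label{near}
If $z>0$ and $m=n+d$ with $|d|\le n/\log n$, then for large $n$
\[
c\big(n^{-1}+n^{-1/2}e^{-Cd^2/n}\big)\le\Delta(z)\le C\big(n^{-1}+n^{-1/2}e^{-cd^2/n}\big).
\]
\end{corollary}

In this range, then, the rate $1/n$ sets in when $|d|$ is of order $\sqrt{n\log n}$.

\begin{remark}
For $m=\lfloor\theta n\rfloor$ the length of the interval for $\mu$ is asymptotically $\sqrt\theta/E|W-\theta|$ times that of Student's interval, where $W$ is Poisson$(\theta)$. This factor is about $1.36$ for $\theta=1$ and $1.23$ for $\theta=(1+\sqrt5)/2$, so the second choice improves both rate and length. The constant in (A) can be small: for $m=n$ and a fair coin, the oscillation found in the proof carries the factor $e^{-\pi^2t^2/4}$, which is below $10^{-4}$ at $t=1.96$.
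\end{remark}

\section{Choosing $m$ for the sample mean of a big data set}

The interval for $\bar X_n$ based on $T^{(2)}_{m,n}$ requires only the observations that were drawn. Hence the case of interest here is that of $m$ much smaller than $n$.

\begin{corollary}\label{big}
Let $R$ be a $T$-pivot and let $m,n\to\infty$.

(A) If $m\le n^{2/3}$, or if $z>0$ and $m=o(n/\log n)$, then
\[
c\big(m^{-1}+m^{-1/2}e^{-Cm^2/n}\big)\le\Delta(z)\le C\big(m^{-1}+m^{-1/2}e^{-cm^2/n}\big).
\]

(B) If $m$ divides $n$ and $m\ge n^{2/3}$, then $\Delta(0)\asymp\sqrt m/n$.
\end{corollary}

In the range of (A), the error is of order $m^{-1/2}$ for $m\le\sqrt n$, and of order $1/m$ once $m$ exceeds a suitable multiple of $\sqrt{n\log n}$. By (B), the error over all levels up to $2\Phi(t_0)-1$ can grow when more data are read.

Section 5 of \cite{CN} considers $m=n^{3/4}$ and $m=n^{1/2}\log\log n$, and quotes the rates $n^{-1/2}$ and $(\log\log n)^{-2}$ for them. For $z>0$ the orders of $\Delta(z)$ are in fact better, namely $n^{-3/4}$ and $n^{-1/4+o(1)}$.

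\section{Intervals for the empirical and theoretical distributions}

The four Studentized empirical processes in Section 6 of \cite{CN}, at a point $x$, are the four pivots computed from the indicators $\mathbf 1(X_i\le x)$. These indicators have kurtosis $\{F(x)(1-F(x))\}^{-1}-3$. Hence the upper bounds of Sections 2--4 hold for them, with no moment condition, uniformly over those $x$ for which $F(x)$ is bounded away from $0$ and $1$. The lower bounds for $\Delta(z)$ hold at any $x$ with $F(x)=1/2$.

At such a point the interval for $F(x)$ with $m=n$ has error of order $n^{-1/2}$, where \cite{CN} states $1/n$. The interval for the empirical distribution function with $m=\lfloor\sqrt n\rfloor$ has error of order $n^{-1/4}$, where \cite{CN} states $n^{-1/2}$. The stated rates are obtained by taking, respectively, $m=\lfloor n(1+\sqrt5)/2\rfloor$ and $m=\lceil C\sqrt{n\log n}\,\rceil$ with $C$ large.

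\section{Proofs}

The constants $c$ and $C$ may change from line to line, and $\nu$ is large. In proving Theorem \ref{main} we take $\mu=0$ and $\sigma=1$. Put
\[
v:=\frac{V^2}m-1,\quad A:=\sum\alpha_i^4,\quad B:=\sum b_i^2,\quad
y_1:=\sum b_iX_i,\quad y_2:=\sum b_i(X_i^2-1).
\]
Then $\sum b_i=1$, $\sum\alpha_i^2=1+v$ and
\begin{equation}\label{R}
R=\frac{\sum\alpha_iX_i}{\sqrt{(1+v)(1+y_2-y_1^2)}}.
\end{equation}
Let $\Omega:=\{|v|\le1/2,\ A\le\nu^{-1/4}\}$. The following lemma is proved in the Appendix.

\begin{lemma}\label{weights}
(a) We have $Ev=-1/n$, $E(v^2+A+B)\le C/\nu$ and $P(\Omega^c)\le C\nu^{-3/2}$. Moreover $A+B\ge1/(16\nu)$ always, and $B\le3/\nu$ on $\Omega$.

(b) The variable $Y:=(V^2-EV^2)/2$ satisfies $EY^2\le m\lambda/2$ and, for real $u$,
\[
\big|Ee^{\ii uY}-e^{-u^2EY^2/2}\big|\le Cu^2m\lambda\big(n^{-1/2}+|u|\sqrt{m/\nu}\big).
\]
\end{lemma}

\subsection*{Proof of Theorem \ref{main} (A)}

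Fix $t$. Put $q(w):=(w-\lambda)^2-w$, so that $v=\sum q(w_i)/m$, and
\[
\xi(w,x):=\frac{a(w)x}{\sqrt m}-\frac t{2m}\{\beta(w)(x^2-1)+q(w)\}.
\]
We shall approximate the event $\{R\le t\}$ by $\{L\le t\}$, where
\[
L:=\sum\xi(w_i,X_i)=\sum\alpha_iX_i-t(v+y_2)/2.
\]
Let $W,W_1,\ldots,W_n$ be independent Poisson$(\lambda)$ variables, independent of the data. The weights have the law of $(W_i)$ given $\sum W_i=m$, an event of probability at least $c/\sqrt m$. Define
\[
\psi(\tau,s):=Ee^{\ii\tau\xi(W,X)+2\pi\ii sW},\qquad
J(\tau):=\sqrt m\int_0^1|\psi(\tau,s)|^{n/3}\,ds .
\]
Fourier inversion in $\sum W_i$, as in Bartlett \cite{Ba}, gives
\begin{equation}\label{bart}
|Ee^{\ii\tau L}|=\frac{\big|\int_0^1\psi(\tau,s)^ne^{-2\pi\ii sm}ds\big|}{P(\sum W_i=m)}\le CJ(\tau).
\end{equation}

\begin{lemma}\label{high}
There is a number $U\in[c\sqrt m,\nu]$ such that
\[
\frac1U\le Cr_c(t),\qquad \int_{-U}^UJ(\tau)\,d\tau\le C,\qquad
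\int_{\nu^{1/20}\le|\tau|\le U}\frac{J(\tau)}{|\tau|}\,d\tau\le Cr_c(t).
\]
\end{lemma}

\begin{proof}
Write $D_k=D_k(t)$ for all $k\in\mathbb Z$. Let $Q$ be the least $k\ge1$ for which $D_k\le1$ or $k\ge\nu/\sqrt m$. Put $U:=c_1Q\sqrt m$ with $c_1$ small. By \eqref{range} we have $\nu\ge\sqrt m$, so $U\le2c_1\nu$. The first inequality follows from the definition of $Q$. From now on let $|\tau|\le U$.

We first reduce to two values of $X$, by a standard device that is also used in Section 5 of \cite{KS}. Write $\psi=|\psi|e^{2\pi\ii\vartheta_0}$ and
\begin{align*}
\vartheta(w,x)&:=\tau\xi(w,x)/(2\pi)+sw-\vartheta_0,\\
\mathcal H(x,x')&:=nE\{\|\vartheta(W,x)\|^2+\|\vartheta(W,x')\|^2\}.
\end{align*}
Then $1-|\psi|=E\{1-\cos2\pi\vartheta(W,X)\}\ge8E\|\vartheta(W,X)\|^2$. Let $X'$ be an independent copy of $X$. The Paley--Zygmund inequality gives $P(|X-X'|\ge1)\ge1/(2K+6)$. So, for $M=M(K)$ large, the event
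\[
\mathcal D:=\{|X-X'|\ge1,\ |X|\le M,\ |X'|\le M\}
\]
has probability at least $c$. By Jensen's inequality,
\begin{equation}\label{jensen}
|\psi|^{n/3}\le E\big(e^{-c\mathcal H(X,X')}\mid\mathcal D\big).
\end{equation}

Fix a pair $(x,x')$ as in $\mathcal D$. Let $w_*:=0$ if $R$ is a $T$-pivot and $\lambda\le1$, and let $w_*:=\lceil\lambda\rceil$ otherwise. For $w\ge w_*$ we have $a(w)=w-\lambda$, and therefore
\begin{align}
\vartheta(w,x)&=\vartheta(w_*,x)+s'(w-w_*)-\omega(w-w_*)^2,\label{quad}\\
\vartheta(w,x)-\vartheta(w,x')&=\frac{\tau(x-x')}{2\pi\sqrt m}\Big\{w-\lambda-\frac{t(x+x')}{2\sqrt m}\beta(w)\Big\}=:y(w-\lambda').\label{lin}
\end{align}
Here $\omega=\tau t/(4\pi m)$, and $s'-s$ does not depend on $s$. For either choice of $\beta$, we have $y=c_*\tau/\sqrt m$ with $c_*$ independent of $(\tau,s)$ and $c\le|c_*|\le C$. Also $|\lambda'-\lambda|\le C|t|\lambda/\sqrt m$.

We claim that, for some integer $\bar w$ with $n(\bar w-\lambda)^2\le Cm$,
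\begin{equation}\label{claim}
C\mathcal H\ge n\|y(\bar w-\lambda')\|^2+m\lambda\omega^2+\min(n,m\|y\|^2)+\min(n,m\|s'\|^2).
\end{equation}
Put $h:=\lceil\sqrt\lambda\,\rceil$. Since $|\tau|\le2c_1\nu$, we have $|2\omega h^2|\le1/2$.

Suppose first that $\lambda\le1$. In this case we replace $s'$ by $s'-\omega$, which is the first difference of \eqref{quad} at $w_*$; the difference $s'-s$ remains independent of $s$. By \eqref{range}, the numbers $nP(W=w_*+j)$ for $j=0,1,2$ are at least $cn$, $cm$ and $cm\lambda$. Take $\bar w=w_*$. The value of \eqref{lin} at $w_*$ gives the first term of \eqref{claim}. The second difference of \eqref{quad}, which is $-2\omega$, gives the second term. The first differences of \eqref{lin} and \eqref{quad} give the last two.

Suppose next that $\lambda>1$. Stirling's formula gives $P(W=w)\ge c/h$ for $w_*\le w<w_*+3h$. We average over the starting points $w\in[w_*,w_*+h)$. The values of \eqref{lin} give the first term of \eqref{claim} for one such point $\bar w$. Second differences of \eqref{quad} with step $h$ give $C\mathcal H\ge n\omega^2h^4\ge m\lambda\omega^2$. First differences of \eqref{lin} and \eqref{quad} with step $j\le h$ equal $jy$ and $js'+O(|\omega|h^2)$. Thus $C\mathcal H\ge n\|jy\|^2+n\|js'\|^2$ for each $j\le h$. Since $\max_{1\le j\le h}\|ju\|\ge\min(1/4,h\|u\|)$ for real $u$, and $nh^2\ge m$, the claim follows.

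Now let $k$ be the integer nearest to $y$, so that $|k|\le2|y|$. We have $m\lambda\omega^2\asymp\lambda t^2y^2$ and
\[
\|k\lambda\|=\|k(\bar w-\lambda)\|\le\|y(\bar w-\lambda')\|+\|y\|\,|\bar w-\lambda|+|y|\,|\lambda'-\lambda| .
\]
After squaring and multiplying by $n$, the last two terms are at most $Cm\|y\|^2$ and $C\lambda t^2y^2$. So \eqref{claim} implies
\[
C\mathcal H\ge\min\{n,\ D_k+m\|y\|^2+m\|s'\|^2\}.
\]
Inserting this in \eqref{jensen} and integrating over $s$, we obtain
\begin{equation}\label{J}
J(\tau)\le\sqrt m\,e^{-cn}+CE\big(e^{-cD_k-cm\|y\|^2}\mid\mathcal D\big).
\end{equation}

The first term contributes $O(n^2e^{-cn})$ to either integral. For the second, again fix $(x,x')$. If $c_1$ is small, only $|k|<Q$ occur. Let $j_k$ be the integer nearest to $k\lambda$. The points $(\sqrt n(k\lambda-j_k),\sqrt\lambda\,kt)$, $0\le k<Q$, have squared norms $D_k$. Their squared mutual distances are at least $D_{k-k'}>1$. Hence
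\[
\sum_{|k|<Q}e^{-cD_k/2}\le C.
\]
The integral of $e^{-cm\|y\|^2}$ over the $\tau$ belonging to a given $k$ is at most $C$. This proves the second inequality of the lemma.

For $k\ne0$ these $\tau$ satisfy $|\tau|\ge c|k|\sqrt m$, so their total contribution to the last integral is at most $Cr_{c/2}(t)$. For $k=0$ we have $m\|y\|^2\asymp\tau^2$, and the contribution is $O(\exp(-c\nu^{1/10}))$.
\end{proof}

\emph{The distribution of $L$.} For small $u$ and $u'$, Taylor's formula and $EX^4\le K$ give
\[
\log Ee^{\ii uX-\ii u'(X^2-1)}=-u^2/2-\ii\gamma u^3/6+\gamma uu'+O(u^4+u'^2).
\]
Let $|\tau|\le\nu^{1/20}$, and apply this on $\Omega$ with $u=\tau\alpha_i$ and $u'=\tau tb_i/2$. We get $E_{X|w}e^{\ii\tau L}=e^{-\tau^2/2+\zeta}$, where
\begin{align*}
\zeta&=-(\tau^2+\ii\tau t)v/2+\Gamma+O(\tau^4A+\tau^2B),\\
\Gamma&:=\gamma\Big(\frac{\tau^2t}2\sum\alpha_ib_i-\frac{\ii\tau^3}6\sum\alpha_i^3\Big).
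\end{align*}
For all weights, $|\Gamma|\le C\sqrt{1+v}\,(\tau^2\sqrt B+|\tau|^3\sqrt A)$. On $\Omega$, therefore, $\operatorname{Re}\zeta\le3\tau^2/8$ and
\[
|e^\zeta-1-\zeta|\le C(\tau^2+\tau^8)e^{3\tau^2/8}(v^2+A+B).
\]
By Lemma \ref{weights} and the Cauchy--Schwarz inequality, $E(1+|v|;\Omega^c)\le C/\nu$. It follows that $|E(v;\Omega)|\le C/\nu$ and $E(|\Gamma|;\Omega^c)\le C(\tau^2+|\tau|^3)/\nu$. Consequently
\begin{equation}\label{low}
\big|Ee^{\ii\tau L}-e^{-\tau^2/2}(1+E\Gamma)\big|\le C\nu^{-1}|\tau|e^{-\tau^2/10}+C\nu^{-3/2}.
\end{equation}
For $|\tau|\le1/\nu$ we bound the left side by $C|\tau|$ instead, using $E|L|\le C$.

The function $e^{-\tau^2/2}(1+E\Gamma)$ is the Fourier--Stieltjes transform $\widehat\Psi$ of
\[
\Psi(x):=\Phi(x)+\gamma\phi(x)\{\kappa_1tx/2+\kappa_3(1-x^2)/6\},
\]
and $|\Psi'|\le C$. Esseen's smoothing inequality (\cite{P}, Chapter V), together with \eqref{bart}, \eqref{low} and Lemma \ref{high}, yields
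\begin{equation}\label{L}
|P(L\le t)-\Psi(t)|\le C\int_{-U}^U\frac{|Ee^{\ii\tau L}-\widehat\Psi(\tau)|}{|\tau|}\,d\tau+\frac CU\le Cr_c(t).
\end{equation}

\emph{Passing from $L$ to $R$.} Let $\varrho^2:=v^2+y_1^2+y_2^2$. The denominator in \eqref{R} differs from $1+(v+y_2)/2$ by at most $C\varrho^2$. For $\varrho\le1/4$ this is Taylor's formula. For larger $\varrho$ it holds because the denominator lies between $0$ and $1+(v+y_2)/2$. The denominator can vanish only if $\varrho>1/4$, which has probability at most $C/\nu$. Thus it remains to bound $P(|L-t|\le C\varrho^2)$.

Note that $\varrho$ is the norm of the sum of the vectors
\[
m^{-1}\big(q(w_i),\ \beta(w_i)X_i,\ \beta(w_i)(X_i^2-1)\big).
\]
Replace $w_i$ by $W_i$, here and in $L=\sum\xi(w_i,X_i)$. The vectors become independent and centered, with mean squared norm at most $C(\lambda+\lambda^2)/m^2\le C/(n\nu)$. Split the indices into two sets of size at least $n/3$, and let $\varrho_1,\varrho_2$ be the norms of the two partial sums. Then $\varrho^2\le4\max(\varrho_1^2,\varrho_2^2)$ and $E\varrho_j^2\le C/\nu$.

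The indicator of $[-1/U,1/U]$ is at most a constant times the nonnegative Fej\'er kernel $U^{-1}\int_{-U}^U(1-|\tau|/U)e^{\ii\tau x}d\tau$. So, for either set $I$, all real $x$, all integers $l$ and all $h\ge0$, Fourier inversion and Lemma \ref{high} give
\[
P\Big(\Big|\sum_I\xi(W_i,X_i)-x\Big|\le h,\ \sum_IW_i=l\Big)\le\frac C{\sqrt m}\Big(h+\frac1U\Big).
\]
Condition on the variables of the $j$th set, and apply this to the other set with $h=4C\varrho_j^2$. Take expectations, add over $j=1,2$, and divide by $P(\sum W_i=m)$. For the multinomial weights we obtain
\[
P(|L-t|\le C\varrho^2)\le C(1/\nu+1/U).
\]
Together with \eqref{L}, this proves (A). $\square$

\subsection*{Proof of Theorem \ref{main} (B) and (C)}

For (B) we have $X=\pm1$ with equal probabilities. Then $y_2=0$ and, on $\Omega$ when $|y_1|<1$,
\[
R=Z/\sqrt{1-y_1^2},\qquad Z:=\sum u_iX_i,\qquad u_i:=a(w_i)/V .
\]
On $\Omega$ we have $\sum u_i^2=1$ and $A':=\sum u_i^4\asymp A$, so $\max|u_i|\to0$ uniformly. Since $R$ is symmetric, integration by parts gives
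\begin{equation}\label{test}
\Big|E\varphi(R)-\int\varphi\,d\Phi\Big|\le\Delta_F(z)\int|\varphi'(x)|\,dx
\end{equation}
for smooth $\varphi$ supported in $[z,z+1]$. We use one test function for each term of \eqref{rate}.

\medskip
\emph{The term $1/\nu$.} Let $H_2(x)=x^2-1$ and $H_4(x)=x^4-6x^2+3$. Choose a smooth $g$ supported in $[z,z+1]$ with $\int gH_2\,d\Phi=1/2$ and $\int gH_4\,d\Phi=-1$. Finitely many such functions serve all $z\le t_0-1$. With $g_1(x):=xg'(x)$, we have
\[
g(R)=g(Z)+y_1^2g_1(Z)/2+O(y_1^4),\qquad E_{X|w}y_1^4\le3B^2.
\]
Replacing the $X_i$ one at a time by normal variables and expanding to fourth order, we find, uniformly on $\Omega$,
\[
E_{X|w}g(Z)=\int g\,d\Phi-\frac{A'}{12}\int gH_4\,d\Phi+o(A).
\]
For $i\ne j$ we have $E_{X|w}X_iX_jg_1(Z)=u_iu_jE_{X|w}g_1''(Z_{ij})$, where $Z_{ij}$ is $Z$ with $X_i,X_j$ replaced by independent uniform variables on $[-1,1]$. Put $\rho:=\sum b_iu_i$, and note that $\sum|b_iu_i|\le\sqrt B$. The central limit theorem then gives
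\[
E_{X|w}y_1^2g_1(Z)=B\int g_1\,d\Phi+\rho^2\int g_1''\,d\Phi+o(B).
\]
Integrating by parts, we get $\int g_1\,d\Phi=\int gH_2\,d\Phi=1/2$ and $\int g_1''\,d\Phi=\int g(H_4+2H_2)\,d\Phi=0$. Thus, on $\Omega$,
\[
E_{X|w}g(R)-\int g\,d\Phi=A'/12+B/4+o(A+B).
\]
Lemma \ref{weights} and \eqref{test} now imply $\Delta_F(z)\ge c/\nu$.

\medskip
\emph{The arithmetic term.} Fix $k\ge1$, and put $D:=D_k(z)$ and $\ep:=k\sqrt m/\nu$. We have to show that
\begin{equation}\label{goal}
\Delta_F(z)\ge c\,e^{-C_1D}/(k\sqrt m).
\end{equation}
By the bound just proved, we may assume that $\ep\le\ep_0e^{-C_1D}$. The numbers $\ep_0\le1\le C_1$ will be chosen at the end, and the constants until then do not depend on them. Put $h:=\min\{1,1/(k\sqrt\lambda)\}$. Then
\begin{equation}\label{sizes}
k\nu^{-1/2}\le\ep\le1,\qquad h\ep\ge\nu^{-1/2},\qquad D\le\log\nu .
\end{equation}
Take a fixed smooth probability density $g_0$ supported in $[0,1]$. Let $V_0:=(EV^2)^{1/2}\asymp\sqrt m$, and define now
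\[
g(x):=g_0((x-z)/h),\qquad \varphi(x):=g(x)e^{\ii\pi kV_0x}.
\]
Then $|\varphi'|\le Ck\sqrt m$ and $\int|\varphi'|\le Chk\sqrt m$. One integration by parts gives $|\int\varphi\,d\Phi|\le C/(k\sqrt m)\le Ch\ep$. We shall evaluate $E\varphi(R)$ up to $O(h\ep(1+D))$. The event $\Omega^c$ is negligible at this accuracy.

On $\Omega$, split the indices into two sets, each with $\sum u_i^2\ge1/3$. By the Berry--Esseen inequality, either partial sum of $Z$ falls in a given interval of length $Ch$ with conditional probability at most $C(h+\sqrt A)$. Bound $y_1^2$ by twice the sum of the squares of its two parts, and for each part condition on its own variables. This gives
\[
E_{X|w}(y_1^2;\ |Z-z|\le Ch)\le CB(h+\sqrt A).
\]
If $y_1^2\le h/2$ and $R$ or $Z$ lies in $[z,z+h]$, then $|R-Z|\le Cy_1^2$ and $|Z-z|\le Ch$. Also $P_{X|w}(y_1^2>h/2)\le2B/h$. By Lemma \ref{weights} and \eqref{sizes}, it follows that
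\begin{equation}\label{RZ}
E(|\varphi(R)-\varphi(Z)|;\Omega)\le C\ep(h+E\sqrt A)+C/(\nu h)\le Ch\ep .
\end{equation}

Write $g(x)=\int\hat g(s)e^{\ii sx}ds$, where $|\hat g(s)|\le Ch(1+h|s|)^{-2}$. Put $f(s):=\prod\cos(su_i)$ and $\eta:=\pi k(V-V_0)$. Then
\[
E_{X|w}\varphi(Z)=\int\hat g(s+\eta)f(s+\pi kV)\,ds .
\]
Let $j$ be the integer nearest to $k\lambda$, and let $\delta:=\pi(k\lambda-j)$. Since the cosine is even and $\sum w_i=m$, for all four pivots we have
\begin{equation}\label{shift}
f(s+\pi kV)=(-1)^{km+jn}\prod_i\cos x_i,\qquad x_i:=s(w_i-\lambda)/V-\delta .
\end{equation}
The sign in \eqref{shift} does not depend on the weights. Moreover $\sum x_i^2=s^2+n\delta^2$ and $\sum x_i^4\le C(s^4A+n\delta^4)$, where $n\delta^2\le\pi^2D$ and $n\delta^4\le C$. Put
\[
\mathcal E(s):=\Big|\prod\cos x_i-e^{-(s^2+n\delta^2)/2}\Big|,\qquad s_0:=c_2/\sqrt A,
\]
with $c_2$ small. For all real $x$ we have $|\cos x|\le e^{-x^2/2+x^4/6}$ and $|\cos x-e^{-x^2/2}|\le Cx^4$. Hence $\mathcal E(s)\le C\min(s^4A+n\delta^4,e^{-s^2/4})$ for $|s|\le s_0$. Bounding the minimum by the geometric mean, we obtain
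\[
\int_{-s_0}^{s_0}\mathcal E(s)\,ds\le C(\sqrt A+D/\sqrt n).
\]

For larger $s$, factor $f=f_1f_2$ according to the two sets of indices. Each $f_l^2$ is a nonnegative characteristic function. By positivity of the Fej\'er kernel, the integral $\int(1-|s-x|/s_0)_+f_l(s)^2ds$ is largest at $x=0$. There it is at most $C$, because $|f_l(s)|\le e^{-s^2/12}$ for $|s|\le s_0$. By the Cauchy--Schwarz inequality, the integral of $|f|$, and hence that of $\mathcal E$, over any interval of length $s_0$ is at most $C$.

Therefore the region $|s+\eta|>s_0/2$ contributes at most $Ch(hs_0)^{-2}$ to $\int|\hat g(s+\eta)|\mathcal E(s)\,ds$. The rest of the region $|s|>s_0$ is empty unless $|\eta|>s_0/2$, so it contributes at most $Ch|\eta|/s_0$. In total,
\[
\int|\hat g(s+\eta)|\,\mathcal E(s)\,ds\le Ch\big(\sqrt A+D/\sqrt n+|\eta|\sqrt A\big)+CA/h .
\]
Since $|V-V_0|\le2|Y|/V_0$, we have $E(V-V_0)^2\le C\lambda$, and so $E|\eta|\sqrt A\le Ck\sqrt{\lambda/\nu}\le C\ep$. Taking expectations and using \eqref{sizes} and \eqref{RZ}, we arrive at
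\begin{equation}\label{osc}
E\varphi(R)=(-1)^{km+jn}e^{-n\delta^2/2}\int g(x)\,Ee^{-\ii\eta x}\,d\Phi(x)+O(h\ep(1+D)).
\end{equation}

Finally, $V-V_0=Y/V_0-(V-V_0)^2/(2V_0)$, and $kE(V-V_0)^2/V_0\le C\ep$. For $x\in[z,z+h]$, apply Lemma \ref{weights}(b) with $u=-\pi kx/V_0$. Here $u^2m\lambda\le C(1+D)$ and $|u|\sqrt{m/\nu}\le C\ep$. Hence
\[
Ee^{-\ii\eta x}=e^{-u^2EY^2/2}+O(\ep(1+D)),\qquad e^{-u^2EY^2/2}\ge e^{-C(1+D)}.
\]
As $\int g\,d\Phi\ge ch$, it follows from \eqref{osc} that
\[
\Big|E\varphi(R)-\int\varphi\,d\Phi\Big|\ge h\{ce^{-C_2D}-C\ep(1+D)\}.
\]
Take $C_1=C_2+1$ and $\ep_0$ small. Then \eqref{test} gives \eqref{goal}, and (B) is proved.

\medskip
For (C), write $P(|R|\le t)=P(R\le t)+P(-R\le t)-1$ and apply (A) to $X$ and to $-X$. The terms in $\gamma$ cancel, and $r_c(t)\le r_c(z)$ for $t\ge z$. The lower bound follows from (B), because a fair coin has kurtosis $1$. $\square$

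\subsection*{Proof of Theorem \ref{limits}}

(A) We have $\kappa_3\ge nm^{-3/2}E(w_1-\lambda)^3=m^{-1/2}(1-1/n)(1-2/n)$. By Theorem \ref{main}(A), the error at $t=0$ for Bernoulli$(1/3)$ data is at least $cm^{-1/2}-Cr_c(0)$. This suffices if $r_c(0)\le\ep m^{-1/2}$ for a small constant $\ep$. Otherwise, either $1/\nu\ge\ep m^{-1/2}/2$, or there is a $k$ for which both $k$ and $D_k(0)$ are bounded in terms of $\ep$. In both cases $r_C(0)\ge c'm^{-1/2}$, and Theorem \ref{main}(B) applies.

(B) Let $X$ be symmetric, with $|X|=\sqrt n\log n$ with probability $\eta:=(\sqrt n\log n)^{-p}$, and $|X|=1$ otherwise. Both this law and the law of a random sign satisfy the moment condition, and $n\eta\to0$. Suppose that exactly one observation is large. Then $|R|$ converges in distribution on $[0,\infty]$ to $|W-\theta|/\sqrt\theta$ for the superscript $(1)$, and to $|W-\theta|/\sqrt W$ for the superscript $(2)$, where $W$ is Poisson$(\theta)$. Indeed, $V^2/m\to1$ in probability, and the other observations contribute $O_P(\sqrt n)$ to the numerator and $O(1)$ to the sample variance.

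On $[z,z+1]$ the limiting distribution function is a step function with finitely many jumps. At some continuity point $t\in(z,z+1)$ it thus differs from $2\Phi(t)-1$ by a number $d\ne0$. Let $e_n$ be the signed coverage error at $t$ for random signs. The error for $X$ is then $(1-\eta)^ne_n+n\eta(d+o(1))$. So one of the two errors is at least $cn\eta$ in absolute value.

(C) By Lemma \ref{weights} we may assume that $|v|\le1/2$ and $A\le n^{-0.9}$. Put $p=1/3$ and $s(x)=\sqrt{x(1-x)}$, so that $S_n=s(\bar X_n)$. As $t$ runs through $[z+1/4,z+3/4]$, the number $\lambda+tVs'(p)/n$ runs through an interval. This interval has length at least $cn^{-1/2}$ and lies within $Cn^{-1/2}$ of $\theta$.

For a large constant $M$, the interval contains a fraction $j/k$ with $k\le N:=\lceil Mn^{1/4}\rceil$. Otherwise it lies between two consecutive Farey fractions of order $N$. Let $j/k$ be the one with the smaller denominator. The gap between them is at most $2/(kN)$, so $k\le Cn^{1/4}/M$. Then
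\[
k^2|\theta-j/k|\le2k/N+Ck^2n^{-1/2}\le C/M^2,
\]
which is impossible for large $M$, as $\theta$ is badly approximable.

Let $t$ correspond to such a fraction $j/k$, and put
\[
\Lambda:=\sum(w_i-j/k)X_i-tV\{s(p)-ps'(p)\}.
\]
Given the weights, $\Lambda$ lies in a translate of $k^{-1}\mathbb Z$, and has mean $O(\sqrt n)$ and variance of order $n$. The Berry--Esseen inequality gives
\[
P_{X|w}(|\Lambda|\le n^{0.1})\ge cn^{-0.4}-Cn^{-0.45}.
\]
Hence $\Lambda$ has an atom in $[-n^{0.1},n^{0.1}]$ of mass at least $c/(k\sqrt n)\ge cn^{-3/4}$. Outside an event of probability at most $2e^{-2n^{0.2}}$ we have $|\bar X_n-p|\le n^{-0.4}$. On the atom, Taylor's formula then gives
\[
T^{(1)}_{m,n}-t=\frac{\Lambda+O(n^{-0.3})}{Vs(\bar X_n)}=\frac{\Lambda}{Vs(p)}+O(n^{-0.8}).
\]
So $|T^{(1)}_{m,n}|$ has conditional mass at least $cn^{-3/4}$ in a subinterval of $(z,z+1)$ of length $O(n^{-0.8})$. This proves (C). $\square$

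\subsection*{Proof of Corollaries \ref{small}, \ref{near} and \ref{big}}

We apply \eqref{both} throughout. In Corollary \ref{small} we have $\big|\|k\lambda\|-\|k\theta\|\big|\le k/n$. For (A), take $k$ to be the denominator of $\theta$.

For (B), suppose that $\|k\theta\|\ge b/k$ for all $k$. If $k^2\le bn/2$, then $\|k\lambda\|\ge b/(2k)$, and so $k^{-1}e^{-cD_k(0)}\le C/\sqrt n$. For larger $k$ this bound is trivial. Conversely, suppose that $k\|k\theta\|\le\ep$ with $\ep$ small, and take $n=\lceil(k/\ep)^2\rceil$. Then $D_k(0)\le C$, and so $n\Delta(0)\ge c/\ep$.

For (C), the terms with $k\ge M\sqrt{\log n}$ contribute $O(1/n)$ if $M$ is large, because $z>0$. If $\chi=0$, all smaller $k$ satisfy $\|k\theta\|\ge n^{-1/4}$ for large $n$, and so $D_k(z)\ge\sqrt n/2$. If $\chi=\infty$, take $n=\lfloor\|k\theta\|^{-2}\rfloor$ along a sequence of $k$ that realizes the upper limit. Then $k^2+D_k(z)=o(\log n)$.

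In Corollary \ref{near}, again only $k<M\sqrt{\log n}$ matter, and for these $\|k\lambda\|=k|d|/n$. The lower bound comes from $k=1$.

In Corollary \ref{big}(A), the lower bound also comes from $k=1$. For $k\le1/(2\lambda)$ we have $D_k(z)\ge m^2/n$. For larger $k$ we have $k\ge\sqrt m/2$ if $m\le n^{2/3}$, and $D_k(z)\ge z^2/(4\lambda)$ in any case. Under either hypothesis these $k$ contribute $O(1/m)$.

In Corollary \ref{big}(B), we have $D_k(0)\ge n^{1/3}$ for $k<n/m$, and $D_k(0)=0$ for $k=n/m$. The latter gives the term $\sqrt m/n$, which is at least $1/m$. $\square$

\section*{Appendix: proof of Lemma \ref{weights}}

Put $\ell:=m/\nu=\max(1,\lambda)$. By Rosenthal's inequality, a binomial variable $N$ with $EN\le\lambda$ satisfies
\[
E|N-EN|^j\le C\lambda\ell^{j/2-1},\qquad 2\le j\le6.
\]
Hence $EA\le C/\nu$ and $E\sum\alpha_i^6\le C/\nu^2$.

Let $V_l^2$ and $Y_l$ be the values of $V^2$ and $Y$ for the first $l$ draws, so that $EV_l^2=l(1-1/n)$. The increment $d_l:=Y_l-Y_{l-1}$ is the number of earlier draws equal to the $l$th draw, minus $(l-1)/n$. The $d_l$ are martingale differences with conditional variances $V_{l-1}^2/n$, and $d_l$ is a centered binomial$(l-1,1/n)$ variable. Thus $EY^2\le m\lambda/2$. Burkholder's inequality gives $EY^4\le Cm\sum Ed_l^4\le Cm^2\lambda\ell$.

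Since $v=2Y/m-1/n$, we get $Ev=-1/n$, $Ev^2\le C/n$ and $Ev^4\le C/\nu^2$. Also $A^2\le(1+v)\sum\alpha_i^6$, and so
\[
P(\Omega^c)\le16Ev^4+\nu^{1/2}E(A^2;|v|\le1/2)\le C\nu^{-3/2}.
\]
Next, $1/n\le B\le1/n+(1+v)/m$. This gives the upper bounds for $B$, and also $B\ge1/(2\nu)$ when $\lambda\ge1/2$. When $\lambda<1/2$ we have $(w_i-\lambda)^4\ge w_i/16$, so that $A\ge1/(16m)$. This proves (a).

For (b), conditioning on the first $l-1$ draws and using Taylor's formula, we get
\begin{align*}
\big|Ee^{\ii uY_l}-e^{-u^2Ed_l^2/2}Ee^{\ii uY_{l-1}}\big|
&\le u^2E|Y_{l-1}|/n+C|u|^3E|d_l|^3\\
&\le u^2\sqrt{m\lambda}/n+C|u|^3\lambda\sqrt\ell .
\end{align*}
Summing over $l\le m$ gives (b). $\square$

\end{document}
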